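# Latent Peer Effects without Classification: Optimal Rates on Sparse, Dense and Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately heterogeneous peer effects can be learned in a logit game with $G$ groups of size $n$ and group fixed effects. We assume bounded covariates and parameters, contraction and rank conditions, and $\log G=o(r)$ for an effective group size $r$. One can take $r=n$ on sparse and complete networks and $r\asymp\sqrt n$ on regular expanders. The information $\kappa$ that a group carries about its peer effect is of order $n$, $1/n$ and $n/\text{degree}$ in these three designs. Suppose the peer effects take $K$ values, at least $\Delta$ apart and with non-vanishing shares. They can be uniformly resolved if and only if $G\min(1,\kappa\Delta^2)^{2K-1}\to\infty$, and we obtain the minimax rate. On the complete network, groups that differ only in their peer effect cannot be classified asymptotically better than by chance. Yet the $K$ effects are estimable exactly when $G/n^{2K-1}\to\infty$, whichever equilibria are played. Nested pseudo likelihood can be inconsistent on that network: when groups are alike, its limit lies at least 4 below the truth. The upper bounds use a randomized group-level estimator that is exactly Gaussian, with known and nearly efficient variance, outside an event of exponentially small probability.

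**Keywords:** Classification, Incidental Parameters, Minimax Rates, Reflection Problem, Social Interactions

**JEL Classifications:** C23, C31, C35, C38, C57.

## 1 Introduction

Studies of peer effects in binary choices usually draw on many groups, such as schools or villages. Fixed effects absorb what the members of a group have in common, and the strength of peer influence may differ between groups. Lin, Shi and Zheng (2026), henceforth LSZ, combine these features. They sort the groups into latent clusters, estimate each cluster by nested pseudo likelihood (NPL), and remove the incidental parameter bias by a bootstrap. Their theory has $G$ proportional to $n$, and each group is informative enough to be classified without error.

A group need not be that informative, however large it is. Once the fixed effect is removed, the peer effect is identified only from differences between the peers of different members. These differences shrink as the network fills in. When everybody interacts with everybody else, a group of size $n$ carries information of order $1/n$. This is the finite-group form of the reflection problem. The errors from estimating the fixed effects are then as large as the signal.

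We ask what can be learned about the latent structure in these circumstances. Our contributions are threefold.

First, we show that the incidental parameter bias on the complete network takes the form of a peer effect. If the average outcome variance is close to $\bar v$ in every group, NPL converges to $\lambda-1/\bar v$, where $\lambda$ is the true effect. Since $\bar v\le1/4$, every positive effect in the usual range $\lambda<4$ is estimated with the wrong sign (Theorem 1).

Second, we remove the bias and the non-normality together. From the outcomes of one group we construct a randomized estimate that is exactly normal around the true parameter, apart from an event of probability $Ce^{-cr}$ (Theorem 2). Its variance is known and within a factor $1+\varepsilon$ of the Cramér–Rao bound. The result holds even when that variance diverges. It gives inference on common slopes, a test of homogeneity, and inference on estimated clusters, all for $\log G=o(r)$.

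Third, we find the minimax rate for the cluster-specific peer effects at every level of information and every separation at which they can be resolved (Theorem 3). The estimator classifies no group, and it also finds the number of clusters. For a fixed separation, and under the conditions of Proposition 1, the results are as follows.

| Network | $r$ | $\kappa$ | Rate, common effect | Rate, $K$ latent effects |
|---|---|---|---|---|
| Sparse | $n$ | $n$ | $(nG)^{-1/2}$ | $(nG)^{-1/2}$ |
| Expander of degree $d\le n/2$ | $\sqrt n$ | $n/d$ | $\{d/(nG)\}^{1/2}$ | $\{d/(nG)\}^{1/2}$ |
| Complete | $n$ | $1/n$ | $(n/G)^{1/2}$ | $(n^{2K-1}/G)^{1/2}$ |

Classifying every group by its peer effect requires $\kappa\gtrsim\log G$. This fails on dense expanders and on the complete network.

### 1.1 Related literature

The reflection problem is due to Manski (1993). The binary game comes from Brock and Durlauf (2001), and its network version from Lee, Li and Lin (2014). Brock and Durlauf (2007) show that group unobservables destroy point identification in the large-group limit. For linear models, Lee (2007) obtains the slow rate under group interactions, and Wang and Jadbabaie (2025) study weak identification on dense networks. The bias in Theorem 1 recalls the exclusion bias of Guryan, Kroft and Notowidigdo (2009), although realized peer outcomes are not regressors here. Its algebra parallels Hájek's (1964) expansion for conditioned Bernoulli variables.

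Corrections for incidental parameters remove the bias to first order (Hahn and Newey, 2004) or to any fixed order (Bonhomme, Jochmans and Weidner, 2024). Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias for average effects, including in designs where the unit effects cannot be estimated consistently. These results concern expectations, while Theorem 2 controls the whole distribution of each unit's estimate. Chen, Deb and Ignatiadis (2026) study the cost of treating such estimates as normal.

Randomized reductions between experiments go back to Le Cam (1964). Lou, Bresler and Pananjady (2024) construct exponentially accurate ones from certain location families. Our construction uses the Bernoulli factories of Keane and O'Brien (1994) and Nacu and Peres (2005). Those require identically distributed coins, which a network does not supply, and we overcome this by a recursion.

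Latent clusters in panels are usually estimated through classification (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016). Nishi and Okui (2026) allow for uncertain memberships in linear models. The exponent $2K-1$ and the moment-matching lower bound are known for Gaussian mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and polynomials that vanish on the support of a mixture appear in Lindsay (1989). We show that the same exponent governs the game, with a noise level set by the network.

Section 2 presents the model and the algorithms, Section 3 the large sample results, and Section 4 concludes. Proofs are in Appendices A and B.

## 2 Social Interactions Model

Group $g\in[G]$ has covariate matrix $X_g$ and row-normalized adjacency matrix $W_g$, both treated as fixed. Private shocks are i.i.d. logistic. The choices $Y_{ig}$ are therefore independent Bernoulli variables whose probabilities solve
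$$
P_g=\Lambda(\mu_g\mathbf 1+X_g\beta_g+\lambda_gW_gP_g), \tag{1}
$$
where the logistic distribution function $\Lambda$ acts elementwise. The peer effect $\lambda_g$ is $\overline\beta_g$ in LSZ. If (1) has several solutions, we condition on the one played. The parameters may depend on the covariates and the network in any way.

### 2.1 Absorbing the common part of the network

Choose a known vector $w_g$, and set $A_g=W_g-\mathbf 1w_g'$ and $\alpha_g=\mu_g+\lambda_gw_g'P_g$. Then (1) becomes
$$
P_g=\Lambda(\alpha_g\mathbf 1+X_g\beta_g+\lambda_gA_gP_g). \tag{2}
$$
On sparse networks we take $A_g=W_g$. On the complete network, $W_g=(\mathbf 1\mathbf 1'-I)/(n-1)$, and we take $A_g=-I/(n-1)$. In that case (2) has a unique solution for any bounded $\lambda_g$ and large $n$. The choice among equilibria of (1) only affects $\alpha_g$.

Write $\zeta=(\alpha,\beta',\lambda)'\in\mathbb R^p$, and let $\theta=(\beta',\lambda)'$ collect the slopes. The parameter lies in a known compact set $\Theta$, on which $|\lambda|\le\bar\lambda$. Let $P_g(\zeta)$ solve (2), and let $\mathcal I_g$ be the Fisher information for $\zeta$ at the true value. Define
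$$
Z_g(\zeta)=[\mathbf 1,\ X_g,\ A_gP_g(\zeta)],\qquad 
\kappa_g(\zeta)=\min_{a,b}\|W_gP_g(\zeta)-a\mathbf 1-X_gb\|_2^2 .
$$

### 2.2 A Gaussian estimate for each group

The probabilities $P_g(\zeta)$ depend on everybody's covariates but on nobody's outcome. The outcomes can thus be split into independent blocks while the equilibrium is left intact. Algorithm 1 outlines the construction, which Appendices A.2 and B specify in full.

> **Algorithm 1: Gaussian estimate**
> 1. Use a small random share of the outcomes to compute a pilot estimate.
> 2. Split the other outcomes into blocks with nearly equal information.
> 3. Turn the score of the next unused block into a short random path. It is approximately a stopped Brownian motion whose drift is the error of the pilot.
> 4. With a small probability, replace this path by a draw that makes its law exact. The draw needs further exact paths, which come from calling Steps 3–4 recursively.
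> 5. Join the paths and read off the drift. Output the estimate $\hat\zeta_g$ and its covariance matrix $\Sigma_g$.

### 2.3 Latent structure without classification

The C-Lasso penalty used by LSZ is a product over clusters, and it vanishes when a group's parameter equals any one of the cluster values. We use a product of this kind as a moment condition. Independent factors make it exact at any noise level.

> **Algorithm 2: Product of signs**
> 1. Let $\sigma_0^2=\max_g[\Sigma_g]_{\lambda\lambda}$. Add independent normal noise to each $\hat\lambda_g$ to raise its variance to $\sigma_0^2$, and call the result $\check\lambda_g$.
> 2. For a given $q$, draw independent $N(0,1)$ variables $e_{g1},\dots,e_{gq}$ with average $\bar e_g$. Set $\lambda_{gj}=\check\lambda_g+\sqrt q\,\sigma_0(e_{gj}-\bar e_g)$ and
> $$\Psi_q(a_1,\dots,a_q)=\frac1G\sum_{g}\prod_{j=1}^q\operatorname{sign}(\lambda_{gj}-a_j),\qquad \operatorname{sign}(0)=1.$$
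> 3. Let $\hat K$ be the smallest $k\in[G]$ with $\min_{a\in\mathbb R^k}\Psi_{2k}(a,a)\le G^{-1/2}\log G$, or $G$ if there is none.
> 4. Minimize $\max_{b\in\mathbb R^{\hat K-1}}|\Psi_{2\hat K-1}(a,b)|$ over $a\in\mathbb R^{\hat K}$. Output the sorted minimizer $\hat\lambda^{(1)}\le\dots\le\hat\lambda^{(\hat K)}$.

## 3 Large Sample Theory

We let $n\to\infty$ with $G=G(n)$ and $p$ fixed. For $v\in\mathbb C^n$ and $r\ge1$, define
$$
\|v\|_{(r)}=\max\{\|v\|_\infty,\ \|v\|_2/\sqrt r\}.
$$
Matrices carry the induced norms.

**Assumption 1.** There are known constants $C_0$ and $\rho\in(0,1)$, and a known number $r=r_n$, such that for every $g$:

(i) the entries of $X_g$, and the norms $\|A_g\|_2$ and $\|A_g\|_\infty$, are bounded by $C_0$;

(ii) $\bar\lambda\|A_g\|_{(r)}\le4\rho$;

(iii) the true value $\zeta_g\in\Theta$ is *regular*, meaning that $Z=Z_g(\zeta_g)$ has full column rank and
$$
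\|Z\delta\|_\infty+|\delta_\lambda|\,\|A_g\|_{(r)}\le C_0\|Z\delta\|_2/\sqrt r\quad\text{for all }\delta\in\mathbb R^p,
$$
where $\delta_\lambda$ is the last coordinate of $\delta$.

Part (ii) makes (2) a contraction. With $A_g=W_g$ and $r=n$, it is the moderate interactions condition $\bar\lambda<4$. Part (iii) says that the information is spread over about $r$ individuals and is large relative to the feedback through $A_g$. It allows $\kappa_g\to0$.

The minimax result also needs the groups to be comparable. Let $M=I-\mathbf 1\mathbf 1'/n$.

**Assumption 2.** There are a fixed compact set $\Theta_0\subset\Theta$ with nonempty interior and a number $\kappa=\kappa_n$ such that, for every $g$, each $\zeta\in\Theta_0$ is regular and
$$
\kappa\le\kappa_g(\zeta)\le\|MW_gP_g(\zeta)\|_2^2\le C_0\kappa .
$$

**Proposition 1.** *For large $n$ and true values in $\Theta_0$, Assumptions 1 and 2 hold in each of the following designs.*

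*(a) Sparse networks. The covariates and the column sums of $W_g$ are bounded, $\bar\lambda<4$, and $Z_g'Z_g\succeq cnI$ on $\Theta_0$ with $A_g=W_g$. Here $r=n$ and $\kappa\asymp n$.*

*(b) The complete network, with any $\bar\lambda$. Here $r=n$ and $\kappa\asymp1/n$.*

*(c) Undirected $d$-regular networks with $d\to\infty$, $d\le n/2$ and $\|W_g-\mathbf 1\mathbf 1'/n\|_2\le C/\sqrt d$, provided that $d\ge\sqrt n$ or $\bar\lambda<4$. Here $r\asymp\sqrt n$ and $\kappa\asymp n/d$.*

*In (b) and (c), the covariate vectors are drawn independently from a fixed density with bounded support, $\beta\ne0$ on $\Theta_0$, and the conclusion holds with probability at least $1-CGe^{-cr}$ over this draw.*

### 3.1 Nested pseudo likelihood on the complete network

Suppose that the slopes are common, $\theta_g=(\beta_0',\lambda_0)'$. An *interior NPL fixed point* (Aguirregabiria and Mira, 2007) consists of parameters $(\tilde\mu_1,\dots,\tilde\mu_G,\tilde\beta,\tilde\lambda)$ and probabilities $\tilde P_g$ with two properties. Each $\tilde P_g$ solves (1) at these parameters, and the logit scores for the group dummies, $X_g$ and $W_g\tilde P_g$ vanish.

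Let $v_{ig}=P_{ig}(1-P_{ig})$, with group average $\bar v_g$, and let $z_{ig}=(X_{ig}',-P_{ig})'$. A circle denotes the deviation from the $v$-weighted group mean. With $\iota$ the last unit vector, define
$$
H_g=\frac1n\sum_iv_{ig}z_{ig}^\circ z_{ig}^{\circ\prime},\qquad H=\frac1G\sum_gH_g,\qquad \omega_g=\frac1G\,\iota'H^{-1}H_g\iota .
$$
The weights $\omega_g$ sum to one, although some may be negative.

**Theorem 1.** *Let every network be complete, let the covariates and fixed effects be bounded, and let $H\succeq cI$. Suppose $G/n\to\infty$ and $\log G=o(n)$. For any sufficiently large constant $L$, with probability approaching one there is exactly one interior NPL fixed point whose parameters are all bounded by $L$. It satisfies*
$$
\tilde\lambda=\lambda_0-\sum_g\frac{\omega_g}{\bar v_g}+o_p(1).
$$
*In particular, if $\max_g|\bar v_g-\bar v|\to0$, then $\tilde\lambda\to_p\lambda_0-1/\bar v\le\lambda_0-4$.*

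The last limit is negative whenever $\lambda_0\bar v<1$. For example, $\lambda_0=1$ and $\bar v=0.2$ give $-4$. Fitting a fixed effect spreads out the fitted probabilities by an amount of order $1/n$, and a negative peer effect does the same. There is no conflict with LSZ, whose limiting Hessian is singular on this network.

### 3.2 Gaussian reduction and inference

**Theorem 2.** *Suppose Assumption 1 holds and fix $\varepsilon>0$. There is a randomized statistic $(\hat\zeta_g,\Sigma_g)$, computed from group $g$ alone, with the following property. On an extension of the probability space there is $\xi_g\sim N(0,I_p)$, independent of $\Sigma_g$, such that with probability at least $1-Ce^{-cr}$,*
$$
\hat\zeta_g=\zeta_g+\Sigma_g^{1/2}\xi_g\qquad\text{and}\qquad \mathcal I_g^{-1}\preceq\Sigma_g\preceq(1+\varepsilon)\mathcal I_g^{-1}.
$$
*Moreover, $[\mathcal I_g^{-1}]_{\lambda\lambda}\asymp1/\kappa_g(\zeta_g)$. The constants depend only on $\varepsilon$, $p$, $C_0$, $\rho$, $\bar\lambda$ and $\Theta$.*

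On the complete network, $\hat\lambda_g$ has variance of order $n$ and says almost nothing about its own group. Its law is nevertheless exponentially close to normal, so that many such estimates can be combined.

Let $S_g$ be the block of $\Sigma_g$ for the slopes. For a nonempty set $\mathcal C$ of groups, put $V_{\mathcal C}=(\sum_{g\in\mathcal C}S_g^{-1})^{-1}$ and $\hat\theta_{\mathcal C}=V_{\mathcal C}\sum_{g\in\mathcal C}S_g^{-1}\hat\theta_g$.

**Corollary 1.** *Under Assumption 1, the following statements hold up to an event of probability $CGe^{-cr}$.*

*(a) If $\theta_g=\theta$ on a given set $\mathcal C$, then $V_{\mathcal C}^{-1/2}(\hat\theta_{\mathcal C}-\theta)\sim N(0,I)$. The matrix $V_{\mathcal C}$ is at most $1+\varepsilon$ times the Cramér–Rao bound for $\theta$ with unknown fixed effects. Also,*
$$
\sum_{g\in\mathcal C}(\hat\theta_g-\hat\theta_{\mathcal C})'S_g^{-1}(\hat\theta_g-\hat\theta_{\mathcal C})\sim\chi^2_{(|\mathcal C|-1)(p-1)}.
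$$

*(b) Fix $t>0$, draw independent standard normal vectors $e_g$, and set $\hat\theta_g^+=\hat\theta_g+tS_g^{1/2}e_g$ and $\hat\theta_g^-=\hat\theta_g-t^{-1}S_g^{1/2}e_g$. Let any rule select $\mathcal C$ from $(\hat\theta_g^-,S_g)_{g\in[G]}$. Then, for arbitrary slopes,*
$$
\{(1+t^2)V_{\mathcal C}\}^{-1/2}\,V_{\mathcal C}\sum_{g\in\mathcal C}S_g^{-1}(\hat\theta_g^+-\theta_g)\sim N(0,I).
$$

Part (b) applies the splitting device of Rasines and Young (2023) and Leiner, Duan, Wasserman and Ramdas (2025). It gives inference on the precision-weighted average slope of an estimated cluster, even when many groups are misclassified.

In design (a) of Proposition 1, $\max_g\|\hat\theta_g-\theta_g\|=O_p(\sqrt{\log (2G)/n})$. If $\log G=o(n)$, clusters with fixed distinct slopes are then recovered exactly, and part (a) applies to them. This replaces the condition $G\asymp n$ of LSZ for inference on slopes. In designs (b) and (c), the same argument works when the clusters differ in $\beta$.

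### 3.3 Optimal recovery of the latent structure

The hard case is that in which the clusters may differ only in their peer effects. Fix $K\ge1$ and $\pi_0\in(0,1/K)$. Let $\mathcal P$ consist of the arrays $(\zeta_g)\in\Theta_0^G$ in which $\lambda_g$ takes exactly $K$ values $\lambda^{(1)}<\dots<\lambda^{(K)}$. The values are at least $\Delta=\Delta_n$ apart, and each occurs in at least $\pi_0G$ groups. Neither $\alpha_g$ nor $\beta_g$ needs to be clustered. Put
$$
s=\kappa\Delta^2,\qquad \mathcal R=(G\kappa)^{-1/2}\max\{1,\ s^{-(K-1)}\}.
$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $G\to\infty$ and $\log G=o(r)$. Let $0<\Delta\le\Delta_0$ for a small enough constant $\Delta_0$. When $K=1$, set $\Delta=\Delta_0$.*

*(a) If $G\min(1,s)^{2K-1}\to\infty$, then uniformly over $\mathcal P$, $\Pr(\hat K=K)\to1$ and*
$$\max_k|\hat\lambda^{(k)}-\lambda^{(k)}|=O_p(\mathcal R).$$

*(b) There is $c>0$ such that, for large $n$, every estimator $(\lambda^{\dagger}_k)_{k\le K}$ satisfies*
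$$
\sup_{\mathcal P}\Pr\Big(\max_k|\lambda_k^\dagger-\lambda^{(k)}|\ge c\min(\mathcal R,\Delta)\Big)\ge\frac14 .
$$
*This remains true if $K$ is known and $\beta_g$ is common and known.*

*(c) Let $K\ge2$. There are $K$ peer effects, at least $\Delta$ apart, and accompanying intercepts and a common $\beta$, with the following property. If memberships are drawn independently and uniformly, then any classifier, even one that knows these parameters, labels a given group correctly with probability at most $1/K+C\sqrt s$. It labels all groups correctly with probability at most $\exp(-cGe^{-Cs})$.*

Parts (a) and (b) show that the peer effects can be estimated with error $o_p(\Delta)$, uniformly over $\mathcal P$, if and only if $G\min(1,s)^{2K-1}\to\infty$. Perfect classification needs $s\gtrsim\log G$ by part (c). The rate $(G\kappa)^{-1/2}$ that known memberships would give is already attained when $s$ is bounded away from zero.

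On the complete network with fixed $\Delta$, we have $s\asymp1/n$. A common effect then requires $G/n\to\infty$, two latent effects require $G/n^3\to\infty$, and each further cluster costs another factor $n^2$.

## 4 Conclusion

Under our assumptions, the best rate for latent peer effects depends on the network only through $\kappa$. Group fixed effects do not slow this rate further, although they can reverse the sign of the NPL estimate. The clusters can be counted and their peer effects estimated when no group can be classified.

Two limitations remain. The condition $\log G=o(r)$ leaves out networks of low effective rank, such as a few large cliques within each group. Also, Algorithm 1 is a theoretical construction with unoptimized constants, and we make no claim about its performance at the sample sizes common in applications.

# Appendices

Throughout, $c$ and $C$ are positive constants that may change between lines. We drop the index $g$ when only one group is involved. Three published results are used in the following forms.

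* **Nacu and Peres (2005, Theorem 2).** Let $f$ be real analytic on a closed interval $I\subset(0,1)$, with values in $(0,1)$. There is an algorithm that, for every $y\in I$, turns i.i.d. Bernoulli($y$) inputs into a Bernoulli($f(y)$) output. The number of inputs used has exponential tails.
* **Steinitz lemma (Grinberg and Sevast'yanov, 1980).** Vectors in $\mathbb R^D$ that have norm at most one and sum to zero can be ordered so that all partial sums have norm at most $D$.
* **Hanson–Wright inequality (Rudelson and Vershynin, 2013).** If $y$ has independent, centered, bounded coordinates, then $\Pr(|y'Qy-\mathbb E y'Qy|>t)\le2\exp\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|_2)\}$.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Write $e=\lambda/(n-1)$ and $\vartheta=(\beta',e)'$. For $|e|\le1$, let $F(t,e)$ be the unique root of $F=\Lambda(t-eF)$. Equation (2) reads $P_{ig}=F(\alpha_g+X_{ig}'\beta,e)$.

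Define $p_{ig}(\vartheta,y)=F(a+X_{ig}'\beta,e)$, where $a$ is the unique number that makes the group average equal to $y$. Then $p_{ig}(\vartheta_0,\bar P_g)=P_{ig}$. The indices are bounded, so the implicit function theorem gives uniformly bounded derivatives of each fixed order on a fixed neighborhood of $(\vartheta_0,\bar P_g)$. Since $e_0=O(1/n)$, differentiation at that point gives, up to $O(1/n)$,
$$
\partial_\vartheta p_{ig}=v_{ig}z_{ig}^\circ,\qquad p_{ig}':=\partial_yp_{ig}=\frac{v_{ig}}{\bar v_g},\qquad p''_{ig}:=\partial_y^2p_{ig}=-\frac{2v_{ig}P_{ig}^\circ}{\bar v_g^2}. \tag{A.1}
$$
The scores for the dummies say that $\tilde P_{ig}=p_{ig}(\tilde\vartheta,\bar Y_g)$. The vector $W_g\tilde P_g$ equals a constant minus $\tilde P_g/(n-1)$. Hence the remaining scores say that $m(\tilde\vartheta)=0$, where $m=G^{-1}\sum_gm_g$ and
$$
m_g(\vartheta)=\frac1n\sum_i\begin{pmatrix}X_{ig}\\-p_{ig}(\vartheta,\bar Y_g)\end{pmatrix}\{Y_{ig}-p_{ig}(\vartheta,\bar Y_g)\}.
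$$

*Step 1: the equations at the truth.* Let $D_{ig}=Y_{ig}-P_{ig}$. Hoeffding's inequality gives $\max_g|\bar D_g|=o_p(1)$. We may therefore redefine $p_{ig}(\vartheta_0,\cdot)$ outside the neighborhood so that it has bounded derivatives up to order three on $[0,1]$. A Taylor expansion yields
$$
m_g(\vartheta_0)=\frac1n\sum_iz_i\Big(D_i-p_i'\bar D-\frac{p_i''\bar D^2}2\Big)-\frac{\iota}{n}\sum_i\Big(p_i'\bar DD_i-p_i'^2\bar D^2+\frac{p_i''\bar D^2D_i}{2}\Big)+O(|\bar D|^3).
$$
We have $\mathbb E\bar D^2=\bar v/n$ and $\mathbb E\bar DD_i=v_i/n$. By (A.1), the expectations of the first two terms in the second sum cancel up to $O(n^{-2})$. The average of its third term, and the remainder, have expectation $O(n^{-3/2})$. Thus
$$
\mathbb Em_g(\vartheta_0)=\frac1{n^2\bar v_g}\sum_iv_{ig}z_{ig}P_{ig}^\circ+O(n^{-3/2})=-\frac{H_g\iota}{n\bar v_g}+O(n^{-3/2}).
$$
Also $\mathbb E\|m_g(\vartheta_0)\|^2=O(1/n)$. The groups are independent and $(nG)^{-1/2}=o(1/n)$, so
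$$
m(\vartheta_0)=-\frac1{nG}\sum_g\frac{H_g\iota}{\bar v_g}+o_p(1/n). \tag{A.2}
$$

*Step 2: local solution.* The Jacobian of $m$ is an average of smooth functions of $(\vartheta,\bar Y_g)$. Evaluating them at $(\vartheta_0,\bar P_g)$ changes it by $O(\|\vartheta-\vartheta_0\|+\max_g|\bar D_g|)$. At that point it equals $-H+O(1/n)$ plus an average of bounded, independent, centered variables. Hence $\partial m/\partial\vartheta'=-H+O(\|\vartheta-\vartheta_0\|)+o_p(1)$, uniformly near $\vartheta_0$.

With probability approaching one, $\vartheta\mapsto\vartheta+H^{-1}m(\vartheta)$ is therefore a contraction of a small fixed ball around $\vartheta_0$. Its fixed point satisfies $\tilde\vartheta-\vartheta_0=H^{-1}m(\vartheta_0)+o_p(1/n)$. Multiplying the last coordinate by $n-1$ and using (A.2) gives the stated expansion. Since $\sum_g|\omega_g|\le C$, the associated parameters are bounded, and the special case follows.

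*Step 3: no other bounded solution.* Take any fixed point bounded by $L$. Then $\tilde e=O(1/n)$. Let $t$ and $\tilde t$ stack the indices $\alpha_g+X_{ig}'\beta$ at the truth and at this point. The scores for the dummies and for $\beta$ give $(\tilde t-t)'(\tilde P-P)=(\tilde t-t)'D$.

Because $P=\Lambda(t)+O(1/n)$, and likewise for $\tilde P$, the left side is at least $c\|\tilde t-t\|_2^2-CG$. The right side is at most $C\sum_g\|[\mathbf 1,X_g]'D_g\|=O_p(G\sqrt n)$. Since $\|\tilde t-t\|_2^2\ge cnG\|\tilde\beta-\beta_0\|^2$, all such fixed points lie in the ball of Step 2 with probability approaching one. ∎

### A.2 Proof of Theorem 2

Let $\zeta_0$ be a regular point, write $\mathcal I$ for the information there, and put $|\delta|_0=\|Z(\zeta_0)\delta\|_2$. By Assumption 1(i), all probabilities $P_i(\zeta)$ with $\zeta\in\Theta$ lie in $[c,1-c]$. We may take $\varepsilon$ small and $r$ large. The four lemmas below are proved in Appendix B.

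**Lemma A.1.** *(a) For $\zeta,\zeta'\in\Theta$, we have $\|P(\zeta)-P(\zeta_0)\|_2\asymp|\zeta-\zeta_0|_0$ and*
$$\|P(\zeta)-P(\zeta')\|_2\le C(1+|\zeta'-\zeta_0|_0/\sqrt r)\,|\zeta-\zeta'|_0 .$$
*(b) The map $P$ extends holomorphically to $\Omega=\{\zeta\in\mathbb C^p:|\zeta-\zeta_0|_0<c_1\sqrt r\}$ for some constant $c_1>0$. On $\Omega$, $\|P(\zeta)-P(\zeta_0)\|_{(r)}\le C|\zeta-\zeta_0|_0/\sqrt r$.*

*(c) $\delta'\mathcal I\delta\asymp|\delta|_0^2$ for real $\delta$.*

**Lemma A.2.** *For every small enough $\gamma>0$, there are a random set $\mathcal S\subset[n]$, independent of the outcomes, and an estimate $\zeta_*$ that uses only $\mathcal S$ and the outcomes outside it, such that with probability at least $1-Ce^{-cr}$,*
$$
|\zeta_*-\zeta_0|_0\le C_1\gamma\sqrt r,\qquad(1-3\varepsilon)\mathcal I\preceq\mathcal I_*\preceq(1+\varepsilon)\mathcal I. \tag{A.3}
$$
*Here $\mathcal I_*$ is the information at $\zeta_*$ in the outcomes indexed by $\mathcal S$, and $C_1$ does not depend on $\gamma$.*

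For $h\in\mathbb R^p$, take $p$ independent Brownian motions with drifts $h_l$. Stop the $l$th at the time $t_l$ when it first leaves $(-a,a)$, or at time one if that comes earlier, and let $x_l$ be its final value. Call the collection $\omega$ of stopped paths a *segment*, and denote its law by $\nu_h$. Fix $a$ so large that $\nu_h(t_l<1)\le\varepsilon/2$ whenever $\|h\|_\infty\le1$. The likelihood ratio
$$
\ell_h(\omega)=\frac{d\nu_h}{d\nu_0}(\omega)=\exp\sum_l(h_lx_l-h_l^2t_l/2)
$$
is holomorphic in $h$ and bounded on $\mathbb D=\{h\in\mathbb C^p:\|h\|_\infty\le1\}$, uniformly in $\omega$.

An *$\eta$-proposal* is a random segment whose density with respect to $\nu_0$, at each real $h\in\mathbb D$, is a known function $\tilde\ell_h$. This function must be holomorphic near $\mathbb D$ and satisfy $|\tilde\ell_h(\omega)-\ell_h(\omega)|\le\eta$ for all $\omega$ and all $h\in\mathbb D$.

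**Lemma A.3.** *For every $\eta>0$ there is a constant $m$, not depending on $\gamma$, with the following property. Let $J=\lfloor r/m\rfloor\ge1$, $T=1+\varepsilon$ and $\zeta(h)=\zeta_*+(JT)^{1/2}\mathcal I_*^{-1/2}h$. On the event (A.3), the outcomes in $\mathcal S$ can be turned into $J$ independent $\eta$-proposals for the model $h\mapsto P(\zeta(h))$. The construction depends only on $(\mathcal S,\zeta_*)$.*

**Lemma A.4.** *There are $\eta,\delta_0,c_*>0$, depending only on $(p,a,\varepsilon)$, with the following property. From $J$ independent $\eta$-proposals, not necessarily identically distributed, one can produce $k=\lfloor J/(1+2\varepsilon)\rfloor$ segments without knowing $h$. For every real $h$ with $\|h\|_\infty\le\delta_0$, they coincide with $k$ i.i.d. draws from $\nu_h$, except with probability $e^{-c_*\varepsilon k}$.*

*Proof of Theorem 2.* Take $\eta$ and $\delta_0$ from Lemma A.4, and then $m$ from Lemma A.3. On the event (A.3), the true value is $\zeta(h_0)$ with $\|h_0\|_\infty\le C\gamma\sqrt m$. Choose $\gamma$ so that this is at most $\delta_0$.

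Condition on a pilot for which (A.3) holds. The outcomes in $\mathcal S$ keep their law, so Lemmas A.3 and A.4 give $k$ i.i.d. segments from $\nu_{h_0}$, except with probability $Ce^{-cr}$. Join these segments coordinate by coordinate, and continue them for the analysis with further independent segments. By the strong Markov property, the result is a $p$-dimensional Brownian motion $B$ with drift $h_0$.

Each $t_l$ lies in $[0,1]$ and has mean at least $1-\varepsilon/2$. By Hoeffding's inequality, the first $k$ segments reach time $t_*=(1-\varepsilon)k$ in all coordinates, except with probability $pe^{-\varepsilon^2k/2}$. Define
$$
\hat\zeta=\zeta\big(B(t_*)/t_*\big),\qquad \Sigma=\frac{JT}{t_*}\,\mathcal I_*^{-1},\qquad \xi=\frac{B(t_*)-t_*h_0}{\sqrt{t_*}} .
$$
Then $\hat\zeta=\zeta_0+\Sigma^{1/2}\xi$, and $\xi$ is standard normal given the pilot. If any step cannot be completed, output $\hat\zeta=\zeta_*$, and set $\Sigma=I$ if $\mathcal I_*$ is singular. If (A.3) fails, let $\xi$ be an independent standard normal vector. Since $\Sigma$ depends only on the pilot, it is independent of $\xi$.

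For large $r$ we have $1+\varepsilon\le JT/t_*\le1+C\varepsilon$. So (A.3) gives $\mathcal I^{-1}\preceq\Sigma\preceq(1+C\varepsilon)\mathcal I^{-1}$, and it remains to rescale $\varepsilon$. Finally, $[(Z'Z)^{-1}]_{\lambda\lambda}=1/\kappa_g(\zeta_0)$, so the last claim follows from Lemma A.1(c). ∎

### A.3 Proof of Corollary 1

Apply Theorem 2 independently to each group and take a union bound. Given the covariance matrices, the coupled variables are independent $N(\theta_g,S_g)$. The distributions in (a) are then those of generalized least squares. The information for $\theta$ with unknown fixed effects is $\sum_{g\in\mathcal C}([\mathcal I_g^{-1}]_{\theta\theta})^{-1}$, which is at most $(1+\varepsilon)V_{\mathcal C}^{-1}$.

In (b), the coupled versions of $\hat\theta_g^+$ and $\hat\theta_g^-$ are jointly normal and uncorrelated. The former therefore remain independent $N(\theta_g,(1+t^2)S_g)$ after conditioning on the selection. ∎

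### A.4 Proof of Theorem 3

*Part (a).* Since $Ge^{-cr}\to0$, we may work with the Gaussian variables of Theorem 2, conditionally on covariance matrices for which $\sigma_0^2\asymp1/\kappa$. For each $q\le2K$, the $\lambda_{gj}$ are then independent $N(\lambda_g,\sigma^2)$ with $\sigma^2=q\sigma_0^2$.

Let $\pi_k$ be the cluster shares, and let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Then
$$
\mathbb E\Psi_q(a_1,\dots,a_q)=\sum_k\pi_k\prod_{j=1}^q\psi\Big(\frac{\lambda^{(k)}-a_j}{\sigma}\Big),\qquad|\psi(x)|\ge c\min(|x|,1). \tag{A.4}
$$
The products of signs form a class of finite VC dimension. Symmetrization and Dudley's entropy bound, which need only independence across $g$, give
$$D:=\max_{q\le2K}\sup_a|\Psi_q(a)-\mathbb E\Psi_q(a)|=O_p(G^{-1/2}).$$
Put $u=\min(1,\Delta/\sigma)\asymp\min(1,\sqrt s)$. The hypothesis of (a) says that $\sqrt G\,u^{2K-1}\to\infty$.

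If $a$ is the vector of true values, then $\mathbb E\Psi_{2K}(a,a)=0$. So $\hat K\le K$ with probability approaching one. If $a\in\mathbb R^k$ with $k<K$, some true value is at least $\Delta/2$ away from every $a_j$. By (A.4), for large $n$,
$$
\mathbb E\Psi_{2k}(a,a)\ge cu^{2K-2}\ge cG^{-(K-1)/(2K-1)}.
$$
The right side dominates both $G^{-1/2}\log G$ and $D$. Hence $\Pr(\hat K=K)\to1$.

Now let $q=2K-1$. At the true vector $a$, (A.4) vanishes for every $b$, so the minimum in Step 4 of Algorithm 2 is at most $D$. The population function (A.4) is thus at most $2D$ in absolute value at $(\hat\lambda^{(1)},\dots,\hat\lambda^{(K)},b)$, for every $b$. Take $b$ to consist of the true values other than $\lambda^{(k)}$. Only cluster $k$ then contributes, and
$$
\prod_{j=1}^K\min\Big(1,\frac{|\lambda^{(k)}-\hat\lambda^{(j)}|}\sigma\Big)\le CDu^{-(K-1)}. \tag{A.5}
$$
The right side is $o_p(u^K)$. With probability approaching one, each true value therefore has an estimate within $\sigma u/3\le\Delta/3$. There are exactly $K$ estimates, so this estimate is $\hat\lambda^{(k)}$, and the others are at least $2\Delta/3$ away. Substituting these distances in (A.5) gives
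$$|\hat\lambda^{(k)}-\lambda^{(k)}|\le C\sigma Du^{-(2K-2)}=O_p(\mathcal R).$$

*Part (b).* For $\zeta\in\Theta_0$, let $d_g(\zeta)=(-n^{-1}\mathbf 1'A_gP_g(\zeta),0',1)'$. This direction is bounded and leaves $\beta$ unchanged. It satisfies $\|Z_g(\zeta)d_g(\zeta)\|_2^2=\|MW_gP_g(\zeta)\|_2^2\le C_0\kappa$. By Lemma A.1(a), moving from $\zeta$ to $\zeta+td_g(\zeta)\in\Theta_0$ gives a Kullback–Leibler divergence of at most
$$
C\|P_g(\zeta+td_g)-P_g(\zeta)\|_2^2\le C\kappa t^2. \tag{A.6}
$$
Fix an interior point $\zeta^0$ of $\Theta_0$, and let $\zeta_g(y)=\zeta^0+\Delta y\,d_g(\zeta^0)$. For small $\Delta_0$, these points stay a fixed distance inside $\Theta_0$ when $|y|\le2K$.

First, assign nearly equal numbers of groups to $y=0,2,\dots,2K-2$. Then move every group along its own direction by $t=c\min\{(G\kappa)^{-1/2},\Delta\}$. Both arrays lie in $\mathcal P$, and by (A.6) their divergence is at most $Cc^2$. Le Cam's two-point bound proves (b) when $s\ge s_0$, for any fixed $s_0>0$.

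Next, let $s<s_0$ with $s_0$ small. Let $L_g(y)$ be the likelihood ratio of $\zeta_g(y)$ to $\zeta_g(0)$, and take expectations and $L^2$ norms under $\zeta_g(0)$. By Lemma A.1(b), $L_g$ is holomorphic on $|y|\le s^{-1/2}$. On this disc,
$$
\mathbb E|L_g(y)|^2=\prod_i\Big(1+\frac{|P_i(\zeta_g(y))-P_i(\zeta^0)|^2}{P_i(\zeta^0)\{1-P_i(\zeta^0)\}}\Big)\le e^{Cs|y|^2}\le C .
$$
By Cauchy's estimate, its $j$th Taylor coefficient has $L^2$ norm at most $Cs^{j/2}$.

Let $Q_0$ be uniform on $\{0,2,\dots,2K-2\}$. The map from the atoms and weights of a $K$-point distribution to its first $2K-1$ moments is a local diffeomorphism at $Q_0$, because its Jacobian is a confluent Vandermonde matrix. For small $x>0$, there is thus a $K$-point distribution $Q_x$ with the same first $2K-2$ moments as $Q_0$ and with the next moment larger by $x$.

The atoms and weights of $Q_x$ move by $O(x)$, so the $j$th moments differ by at most $C^jx$. Some atom moves by at least $cx$. Otherwise all atoms would have zero derivative at $x=0$. The moments of order at most $K-1$ would then force the weights to have zero derivative as well, contradicting the change in the last moment.

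Let $f_{g,x}=\int L_g\,dQ_x$. For small $s_0$,
$$
\|f_{g,x}-f_{g,0}\|_{L^2}\le Cx\sum_{j\ge2K-1}(C\sqrt s)^j\le Cxs^{(2K-1)/2}.
$$
Since $f_{g,0}\ge L_g(0)/K=1/K$, the chi-squared divergence between the two mixtures is at most $Cx^2s^{2K-1}$.

Choose $x=c\min\{1,(Gs^{2K-1})^{-1/2}\}$, and draw the values $y_g$ independently from $Q_0$ or from $Q_x$. For small $c$, the two laws of the data are within $1/4$ in total variation. Under both, the array belongs to $\mathcal P$ with probability approaching one. The two vectors of peer effects differ by at least $c\Delta x\asymp\min(\mathcal R,\Delta)$. The two-point bound applied to these mixtures completes the proof of (b).

*Part (c).* Use the points $\zeta_g(2k-2)$, $k\in[K]$, and let $q_{gk}$ be the corresponding outcome distributions. By (A.6), the divergence between $q_{g1}$ and $q_{gk}$ is at most $Cs$. The Bayes rule labels group $g$ correctly with probability $K^{-1}\sum_y\max_kq_{gk}(y)$.

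By Pinsker's inequality, this is at most $1/K+C\sqrt s$. By the Bretagnolle–Huber inequality, it is also at most $1-K^{-1}\sum_y\min\{q_{g1}(y),q_{g2}(y)\}\le1-ce^{-Cs}$. The posterior factorizes over groups, so the best probability of labeling all groups correctly is the product of the individual ones. ∎

### A.5 Proof of Proposition 1

(a) For $r=n$, the norm $\|\cdot\|_{(r)}$ equals $\|\cdot\|_\infty$, and $\|W\|_\infty\le1$. Bounded row and column sums bound $\|W\|_2$. The left side of Assumption 1(iii) is at most $C\|\delta\|\le C\|Z\delta\|_2/\sqrt n$. Both quantities in Assumption 2 are of order $n$.

(b) Here $P_i=p_i^0+O(1/n)$, where $p_i^0=\Lambda(\alpha+X_i'\beta)$. For $\beta\ne0$, the function $\Lambda(\alpha+x'\beta)$ is not affine on any set of positive Lebesgue measure. The population second moment matrix of $(1,X_i',p_i^0)$ is therefore uniformly nonsingular on $\Theta_0$.

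A finite grid and Hoeffding's inequality give, with probability at least $1-Ce^{-cn}$ and uniformly on $\Theta_0$,
$$\|Z\delta\|_2^2\asymp n(\delta_\alpha^2+\|\delta_\beta\|^2+\delta_\lambda^2/n^2).$$
Since $\|A\|_{(n)}=1/(n-1)$ and $MWP=-MP/(n-1)$, both assumptions follow.

(c) Let $B=W-\mathbf 1\mathbf 1'/n$. It is symmetric, with $B\mathbf 1=0$, $\operatorname{tr}B=-1$ and $\|B\|_F^2=n/d-1$. Its rows have Euclidean norm at most $d^{-1/2}$. Write the equilibrium as $P=\Lambda(a\mathbf 1+X\beta+\lambda BP)$, where $a$ is bounded, and put $p^0=\Lambda(a\mathbf 1+X\beta)$.

For fixed $(a,\beta)$, the coordinates of $p^0$ are i.i.d. with variance bounded away from zero. Apply the Hanson–Wright inequality to $B^2$ and, after polarization, to $B$. Apply Hoeffding's inequality to the rows of $B$ and to the Gram matrix of $[\mathbf 1,X]$. For any fixed $\eta>0$, with probability at least $1-Ce^{-c\sqrt n}$,
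$$
\|Bp^0\|_2^2\asymp\frac nd,\qquad\|X'Bp^0\|\le\frac{\eta n}{\sqrt d},\qquad\|Bp^0\|_\infty\le\frac{Cn^{1/4}}{\sqrt d},\qquad[\mathbf 1,X]'[\mathbf 1,X]\succeq cnI .
$$
A grid of mesh $n^{-2}$ makes these bounds uniform in $(a,\beta)$.

Next, $\|P-p^0\|_2\le C\|BP\|_2$, so $\|BP-Bp^0\|_2\le Cd^{-1/2}\|BP\|_2=o(\|BP\|_2)$. Hence $\|BP\|_2^2\asymp n/d$. For small $\eta$,
$$
\|[\mathbf 1,X,BP]\delta\|_2^2\asymp n(\delta_\alpha^2+\|\delta_\beta\|^2)+(n/d)\delta_\lambda^2. \tag{A.7}
$$
As $MWP=BP$, this gives the bounds in Assumption 2 with $\kappa\asymp n/d$.

If $d\ge\sqrt n$, take $A=B$ and $r=c\sqrt n$. Then $\|B\|_{(r)}\le\max(C/\sqrt d,\sqrt{r/d})$, which gives Assumption 1(ii) for small $c$. Also $\|BP\|_\infty\le\|Bp^0\|_\infty+d^{-1/2}\|P-p^0\|_2\le Cn^{1/4}/\sqrt d$. Assumption 1(iii) now follows from (A.7).

If $d<\sqrt n$, take $A=W$ and $r=\sqrt n$. Then $\|W\|_{(r)}\le1$. Since $WP=BP+\bar P\mathbf 1$, (A.7) gives $\|Z\delta\|_2^2\ge c\sqrt n\|\delta\|^2$, and Assumption 1 follows again. In (b) and (c), a union bound over groups finishes the proof. ∎

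## B Proofs of Lemmas

### B.1 Proof of Lemma A.1

Let $u$ and $u'$ be the index vectors in (2) at $\zeta$ and $\zeta'$, and let $P$ and $P'$ be the probabilities. Then
$$
u-u'=Z(\zeta')(\zeta-\zeta')+\lambda A(P-P'). \tag{B.1}
$$
Since $|\Lambda'|\le1/4$, Assumption 1(ii) gives $\|u-u'\|_{(r)}\le\|Z(\zeta')(\zeta-\zeta')\|_{(r)}/(1-\rho)$. For $\zeta'=\zeta_0$, regularity yields $\|P(\zeta)-P(\zeta_0)\|_{(r)}\le C|\zeta-\zeta_0|_0/\sqrt r$. For general $\zeta'$, use in addition
$$
\|Z(\zeta')\delta\|_{(r)}\le\|Z(\zeta_0)\delta\|_{(r)}+|\delta_\lambda|\,\|A\|_{(r)}\|P(\zeta')-P(\zeta_0)\|_{(r)} .
$$
This proves both upper bounds in (a). The indices are bounded, so $\|u-u'\|_2\le C\|P-P'\|_2$. Together with (B.1) and $\|A\|_2\le C_0$, this gives the lower bound.

For (b), let $\delta=\zeta-\zeta_0$ be complex, let $u_0$ be the index at $\zeta_0$, and consider the map
$$
y\mapsto Z(\zeta_0)\delta+(\lambda_0+\delta_\lambda)A\{\Lambda(u_0+y)-\Lambda(u_0)\}
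$$
on the complex ball $\|y\|_{(r)}\le c_2$. On this ball, $|\Lambda'|\le1/\{4\cos^2(c_2/2)\}$. On $\Omega$, regularity gives $|\lambda_0+\delta_\lambda|\|A\|_{(r)}\le4\rho+Cc_1$ and $\|Z(\zeta_0)\delta\|_{(r)}\le Cc_1$.

Choose $c_2$, and then $c_1$, small. The map is then a contraction of the ball, with modulus at most $(1+\rho)/2$. Its iterates from zero are holomorphic in $\delta$ and converge uniformly. The limit satisfies $\|y\|_{(r)}\le C|\delta|_0/\sqrt r$, and by uniqueness it agrees with the real solution. This proves (b). We take $c_1$ small enough that the probabilities at real points of $\Omega$ stay away from zero and one.

The two-sided bound in (a) holds by the same argument at real points near $\zeta_0$. Letting $\zeta\to\zeta_0$ gives $\|\nabla P\,\delta\|_2\asymp|\delta|_0$. Since $\delta'\mathcal I\delta=\sum_i(\nabla P_i'\delta)^2/\{P_i(1-P_i)\}$, part (c) follows. ∎

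### B.2 Proof of Lemma A.2

We use the net argument of Le Cam (1973) and Birgé (1983). Leave each individual out of $\mathcal S$ independently with probability $\varepsilon$. Let $\mathcal N\subset\Theta$ be a maximal $\gamma\sqrt r$-separated set for the distance $\|P(\zeta)-P(\zeta')\|_2$. Let $\zeta_*$ minimize $\sum_{i\notin\mathcal S}\{Y_i-P_i(\zeta)\}^2$ over $\mathcal N$.

Write $D(\zeta)=\|P(\zeta)-P(\zeta_0)\|_2$, and pick $\zeta_1\in\mathcal N$ with $D(\zeta_1)\le\gamma\sqrt r$. Suppose $D(\zeta)\ge2\gamma\sqrt r$. The criterion at $\zeta$ minus that at $\zeta_1$ has mean at least $3\varepsilon D(\zeta)^2/4$. It is a sum of independent terms bounded by $2|P_i(\zeta)-P_i(\zeta_1)|$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp\{-c\varepsilon^2D(\zeta)^2\}$.

By Lemma A.1(a), the points of $\mathcal N$ with $D\le j\gamma\sqrt r$ lie in a $|\cdot|_0$-ball of radius $Cj\gamma\sqrt r$ and are $c\gamma\sqrt r/j$ apart in that norm. There are thus at most $(Cj^2)^p$ of them. Summing over $j$ shows that $D(\zeta_*)<2\gamma\sqrt r$ except with probability $Ce^{-cr}$. This gives the first part of (A.3).

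After normalization by $\mathcal I$, the individual contributions to the information at $\zeta_0$ have norm at most $C/r$, by Lemma A.1(b) and (c). Their traces sum to $p$. By Hoeffding's inequality, the information in $\mathcal S$ at $\zeta_0$ lies between $(1-2\varepsilon)\mathcal I$ and $\mathcal I$, except with probability $Ce^{-cr}$.

Finally, Cauchy's estimate on $\Omega$ gives $\|\{\nabla P(\zeta_*)-\nabla P(\zeta_0)\}\delta\|_2\le C\gamma|\delta|_0$, and we have $\|P(\zeta_*)-P(\zeta_0)\|_\infty\le C\gamma$. Moving to $\zeta_*$ thus changes the information by at most $C\gamma\mathcal I$. For small $\gamma$ this proves the second part. ∎

### B.3 Proof of Lemma A.3

In this proof, constants do not depend on $m$. Write $P_i(h)=P_i(\zeta(h))$, $q_i=P_i(0)$, $v_i=q_i(1-q_i)$ and $\dot p_i=\nabla_hP_i(0)$. By construction, $\sum_{i\in\mathcal S}\dot p_i\dot p_i'/v_i=JT\,I$.

*Step 1: envelopes.* Let $b=c\sqrt m$ with $c$ small. By (A.3), $\zeta(h)\in\Omega$ for complex $h$ with $\|h\|_\infty\le2b$. Hence $\|P(h)-q\|_{(r)}\le C$ on this polydisc.

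Let $e_i=\sup_{\|h\|_\infty\le b}|P_i(h)-q_i|$. By Cauchy's formula, $e_i^2$ is at most $4^p$ times the average of $|P_i-q_i|^2$ over the torus of radius $2b$. So $e_i\le C$ and $\sum_ie_i^2\le Cr$. For $\|h\|_\infty\le2$ and large $m$, Cauchy's estimates give
$$
\|\dot p_i\|+|P_i(h)-q_i|\le\frac{Ce_i}{\sqrt m},\qquad|P_i(h)-q_i-\dot p_i'h|\le\frac{Ce_i}{m}. \tag{B.2}
$$

*Step 2: blocks.* The vectors $(\dot p_i\dot p_i'/v_i,\ e_i^2/m)$, $i\in\mathcal S$, have fixed dimension and norm at most $C/m$. Subtract their average and order them by the Steinitz lemma. Cut the ordering into $J$ consecutive blocks $\mathcal B_j$ whose sizes differ by at most one. Each block sum is within $C/m$ of the total divided by $J$. Therefore
$$
\sum_{i\in\mathcal B_j}\frac{\dot p_i\dot p_i'}{v_i}=T\,I+O(1/m),\qquad\sum_{i\in\mathcal B_j}e_i^2\le Cm. \tag{B.3}
$$
Define the score and the likelihood ratio of a block by
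$$
U_j=\sum_{i\in\mathcal B_j}\frac{\dot p_i(Y_i-q_i)}{v_i},\qquad L_j(h)=\prod_{i\in\mathcal B_j}\Big(1+\frac{\{P_i(h)-q_i\}(Y_i-q_i)}{v_i}\Big).
$$
By (B.2) and (B.3), $\mathbb E_0|L_j(h)|^2\le C$ for complex $h$ with $\|h\|_\infty\le2$. Hoeffding's lemma gives $\mathbb E_0e^{y'U_j}\le e^{C\|y\|^2}$. At a real $h\in\mathbb D$, the score has mean $Th+O(m^{-1/2})$ and variance $TI+O(m^{-1/2})$, and its summands are $O(m^{-1/2})$.

*Step 3: proposals.* For each coordinate $l$, draw an independent Brownian bridge from $0$ to $U_{j,l}$ on $[0,T]$, and stop it by the rule that defines a segment. Let $\phi_t$ be the $N(0,t)$ density. Given $U_j=y$, the resulting segment has density
$$
k(y,\omega)=\prod_l\frac{\phi_{T-t_l}(y_l-x_l)}{\phi_T(y_l)}\le(T/\varepsilon)^{p/2}e^{a\|y\|_1}
$$
with respect to $\nu_0$. Its unconditional density is $\tilde\ell_{j,h}(\omega)=\mathbb E_0[L_j(h)k(U_j,\omega)]$. This function is holomorphic in $h$. By the Cauchy–Schwarz inequality, it is bounded by a constant for $\|h\|_\infty\le2$. It depends on $\omega$ only through $(x,t)\in[-a,a]^p\times[0,1]^p$.

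Suppose that no $m$ works for a given $\eta$. Then there is a sequence of designs, blocks and points $(x,t)$, with $m\to\infty$ and $(x,t)$ convergent, along which $\sup_{\mathbb D}|\tilde\ell_{j,h}-\ell_h|>\eta$.

At each real $h\in\mathbb D$, the Lindeberg theorem gives $U_j\Rightarrow N(Th,TI)$. The function $k$ is jointly continuous in $(y,x,t)$, and $\mathbb E_hk(U_j,\omega)^2$ is bounded. Hence $\tilde\ell_{j,h}$ converges to the integral of $k$ against $N(Th,TI)$, which by direct calculation is $\ell_h$ at the limit point. A bounded sequence of holomorphic functions that converges on a real cube converges locally uniformly, by Montel's theorem and the identity theorem. The convergence is thus uniform on $\mathbb D$, a contradiction. ∎

### B.4 Proof of Lemma A.4

Let $\pi\in(0,1/2)$ be chosen later, and let $\eta\le\pi/2$. For the $j$th proposal, define the residual density $f_{j,h}$ by
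$$
\ell_h=(1-\pi)\tilde\ell_{j,h}+\pi f_{j,h}. \tag{B.4}
$$
Then $|f_{j,h}-\ell_h|\le1/2$ on $\mathbb D$. It follows that $1/2\le f_{j,0}\le3/2$ and $|f_{j,h}|\le M_0:=1+e^{p(a+1/2)}$.

Expand $f_{j,h}=f_{j,0}+\sum_{\mathbf k\ne0}f_{j}^{\mathbf k}h^{\mathbf k}$ over multi-indices. The coefficients are real, and they are bounded by $M_0$ by Cauchy's estimate. They integrate to zero under $\nu_0$, because $f_{j,h}$ integrates to one for all real $h\in\mathbb D$.

*Step 1: sampling the residual from exact segments.* Put $\tau=2^{-p-2}/M_0$. The probability $\varphi(h_l)=\nu_h(x_l>0)$ is real analytic and depends only on $h_l$. It has $\varphi(0)=1/2$ and $\varphi'(0)=\mathbb E_0\max(x_l,0)>0$. So $y\mapsto\{1+\varphi^{-1}(y)/\tau\}/2$ is real analytic, with values in $(0,1)$, on a closed interval around $1/2$. For small $\delta_0$, the theorem of Nacu and Peres therefore turns i.i.d. segments from $\nu_h$ into a random sign with mean $h_l/\tau$.

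Draw $\mathbf k$ with probability $2^{-|\mathbf k|-p}$. For each $l$, generate $k_l$ independent signs with mean $h_l/\tau$, and let $\chi$ be the product of all of them. Then draw a segment from the density
$$
f_{j,0}+1\{\mathbf k\ne0\}\,2^p(2\tau)^{|\mathbf k|}f_j^{\mathbf k}\,\chi . \tag{B.5}
$$
The second term is at most $1/2$ in absolute value. Thus (B.5) is a probability density bounded by 2, and its expectation over $(\mathbf k,\chi)$ is $f_{j,h}$.

Let $Q$ be the number of input segments used. It is finite almost surely. Under $h=0$, it is a sum of independent variables with exponential tails, and the number of terms also has exponential tails. Hence
$$C_Q:=\mathbb E_0e^{c_*(1+\varepsilon)Q}<\infty$$
for some $c_*>0$. Neither $c_*$ nor $C_Q$ depends on $j$, $\pi$ or $\eta$. Now choose $\pi$, $\eta\le\pi/2$ and $\delta_0$ so small that
$$
e^{pa\delta_0}+\eta+2\pi C_Q\le e^{c_*\varepsilon}. \tag{B.6}
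$$

*Step 2: the recursion.* A *call* takes the next unused proposal, say the $j$th. With probability $1-\pi$ it returns that proposal. Otherwise it discards the proposal and runs Step 1 for $f_{j,h}$, obtaining each input segment by a new call. For the analysis only, a call made when no proposal remains is answered by an independent draw from $\nu_h$.

Let $N$ count a call together with all calls nested in it. We claim that, conditionally on everything that precedes a call, its output $\omega$ has law $\nu_h$ and
$$
\mathbb E\big[e^{c_*N}1\{\omega\in E\}\big]\le e^{c_*(1+\varepsilon)}\nu_0(E)\quad\text{for every measurable }E. \tag{B.7}
$$
The proof is by induction on the number of unused proposals. If none remains, then $N=1$, and the claim follows from $\ell_h\le e^{pa\delta_0}$ and (B.6).

Otherwise, every nested call starts with fewer unused proposals. Each nested output thus has law $\nu_h$ given the past, so these outputs are i.i.d. By Step 1 and (B.4), $\omega$ has law $\nu_h$.

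Let $N_1,N_2,\dots$ be the counts of the directly nested calls. The event $\{Q=q\}$ is determined by $\mathbf k$ and the first $q$ nested outputs. Applying (B.7) to these calls in reverse order and summing over $q$ gives
$$
\mathbb E\exp\Big(c_*\sum_{i\le Q}N_i\Big)\le\sum_qe^{c_*(1+\varepsilon)q}\,{\Pr}_0(Q=q)=C_Q .
$$
Given all nested calls, the final draw has density at most 2. The left side of (B.7) is therefore at most $e^{c_*}(e^{pa\delta_0}+\eta+2\pi C_Q)\nu_0(E)$. Inequality (B.6) completes the induction.

*Step 3: the supply of proposals.* Make $k$ calls in succession. Their outputs are i.i.d. with law $\nu_h$. By (B.7), the total number of calls $N_{\rm tot}$ satisfies $\mathbb Ee^{c_*N_{\rm tot}}\le e^{c_*(1+\varepsilon)k}$. Since $J\ge(1+2\varepsilon)k$, Markov's inequality gives $\Pr(N_{\rm tot}>J)\le e^{-c_*\varepsilon k}$. On the complementary event no artificial draw is used, so the procedure runs on the data alone. ∎
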